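\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inpr}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\rate}{\mathcal{R}}

\newtheorem*{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}

\title[The PMM beats the Friedrichs rate]{The projective method of multipliers beats the Friedrichs rate of ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass[2020]{90C25, 90C05, 65K05, 65F10}
\keywords{Projective splitting, ADMM, linear convergence, Friedrichs angle, Chebyshev steps, linear programming.}

\begin{abstract}
On nondegenerate linear programs and basis pursuit problems, the asymptotic rate of ADMM is the cosine of a Friedrichs angle $\theta$, whatever the penalty. We show that in the projective method of multipliers the penalty acts as an acceleration parameter. For generic angles and an open set of starting points, the method generates Chebyshev steps by itself, and its exact rate can be brought arbitrarily close to $\cos\theta/(1+\sin\theta)$. We also prove a polynomial speed-up over ADMM, independent of the dimension, for every run initialized by one subproblem solve.
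\end{abstract}

\maketitle

\section{Introduction}

Linear programming, basis pursuit and total variation reconstruction from exact data are all instances of
\begin{equation}\label{eq:prob}
\min_{u\in\R^{m_1},\,v\in\R^{m_2}}\{f(u)+g(v)\,:\,Mu+Cv=d\},
\end{equation}
where $f$ is a linear function restricted to an affine subspace, $g$ is polyhedral and convex, $M$ and $C$ are linear, and $d\in\R^n$.

The asymptotic behavior of the \emph{Alternating Direction Method of Multipliers} (ADMM) on these problems is well understood. Near a nondegenerate solution it is the Douglas--Rachford iteration for two subspaces. Its linear rate is $\cos\theta\approx1-\theta^2/2$, where $\theta$ is their Friedrichs angle; see Bauschke et al.\ \cite{BBNPW}, Demanet and Zhang \cite{DZ}, and Liang, Fadili and Peyr\'e \cite{LFP}. This rate does not depend on the penalty, and relaxation makes it worse. Faster rates have been obtained by regularizing the problem \cite{DZ}, by averaging with restarts \cite{AHLL}, and by using past iterates \cite{PL,BC}. For the feasibility problem of two subspaces, tuned relaxed projections attain $(1-\sin\theta)/(1+\sin\theta)$ \cite{FG}.

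The \emph{Projective Method of Multipliers} (PMM) was derived by Pent\'on Machado \cite{PM} from the projective splitting of Eckstein and Svaiter \cite{ES}. It solves the same two subproblems as ADMM, with a penalty $\lambda$, and then projects onto a halfspace. The complexity bounds of \cite{PM} are best at $\lambda=1$. All the experiments there use this value, and they show similar rates of decrease for the two methods. Johnstone and Eckstein \cite{JE} later proved that projective splitting converges linearly under strong monotonicity and cocoercivity.

We ask whether the PMM can be faster than ADMM by more than a constant factor. It can, without any change to the method, if $\lambda$ is taken \emph{large}. Put $\sigma=(\lambda+\lambda^{-1})/2$. Our results are as follows.
\begin{itemize}
\item If $\theta$ is a simple angle, $\theta/\pi$ is irrational and $1<\lambda<\cot(\theta/2)$, then on an open set of starting points the rate of the PMM is exactly
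\begin{equation}\label{eq:R}
R(\lambda,\theta)=\frac{\sigma\cos\theta+\sqrt{1-\sigma^2\sin^2\theta}}{\sigma+1}
\end{equation}
(Theorem \ref{th:exact}). This number decreases from $\cos\theta$ to $\cos\theta/(1+\sin\theta)\approx1-\theta$ as $\lambda$ runs through its range. Thus $\lambda$ plays the role of the relaxation parameter in Young's theory of SOR \cite{Young}.
\item If $\theta$ is small and the angles below $\sqrt\theta$ are simple, a penalty depending only on $\theta$ gives a rate at most $\exp(-\theta^{2-c})$, with an absolute $c>0$. This holds for \emph{every} run that is initialized by one subproblem solve (Theorem \ref{th:every}).
\item If the second angle $\theta_2$ is well separated from $\theta$, the generic such runs have rate at most $\exp(-c\,\theta\theta_2)$ for a suitable penalty (Theorem \ref{th:global}).
\end{itemize}

Near a solution the PMM is the minimal residual iteration GMRES(1) for a nonnormal matrix. The worst-case rate of that iteration was found by He \cite{He} for symmetric and shifted skew-symmetric matrices. In dimension two, its residual directions are reduced to a rotation in \cite{NG}, and Lemma \ref{lem:rot} below is an instance of that fact. It is also known that reciprocal steps with the arcsine distribution accelerate gradient methods \cite{PZ,AP}. What we add is that the rotation of the PMM produces the arcsine law on exactly the interval that contains its real eigenvalues, so that the rotation is attracting in every dimension, together with an analysis of the runs that are far from it.

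Section \ref{sec:prelim} collects the facts on duality and principal angles that we need. Section \ref{sec:pmm} linearizes the PMM and proves \eqref{eq:R}. Section \ref{sec:global} proves the global results. Section \ref{sec:appl} gives applications and discusses the limits of the results.

\subsection{Notation}
We write $P_U$ for the orthogonal projector onto a subspace $U$, and $t_+=\max\{t,0\}$, $\log^+t=(\log t)_+$. The letters $c$ and $K$ denote small and large positive absolute constants, which may change from line to line. Constants in $O(\cdot)$ are also absolute. Unless stated otherwise $\lambda>1$, and
\[
\tau=1/\lambda,\qquad\sigma=(\lambda+\tau)/2,\qquad\delta=(\lambda-\tau)/2,\qquad m(\psi)=\sigma+\delta\cos2\psi .
\]

\section{Preliminaries}\label{sec:prelim}

\subsection{Duality for polyhedral problems}
We assume throughout that
\begin{enumerate}
\item[(A.1)] the Lagrangian of \eqref{eq:prob} has a saddle point;
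\item[(A.2)] $f$ is a linear function plus the indicator of an affine subspace;
\item[(A.3)] $g$ is a proper polyhedral convex function.
\end{enumerate}
Let $h_1(z)=f^*(-M^*z)$ and $h_2(z)=g^*(-C^*z)+\inpr{d}{z}$. The dual problem is to minimize $h_1+h_2$, and its \emph{extended solution set} is
\[
S_e=\{(z,w):-w\in\partial h_1(z),\ w\in\partial h_2(z)\}\neq\emptyset .
\]
The chain rule for $\partial h_1$ and $\partial h_2$ holds by polyhedrality \cite[Theorem 23.9]{Rock}, so the qualification conditions of \cite{PM} are not needed.

\begin{definition}
A point $(z,w)$ is \emph{compatible} if $-w\in\partial h_1(z)$. A point $(z^*,w^*)\in S_e$ is \emph{nondegenerate} if $w^*$ lies in the relative interior of $\partial h_2(z^*)$.
\end{definition}

Fix a nondegenerate $(z^*,w^*)$. By (A.2), $h_1$ is affine on its domain, which is an affine subspace $z^*+U$. Hence the compatible points form the set
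\[
(z^*,w^*)+\HH,\qquad\HH=U\times U^\perp .
\]
Let $V^\perp$ be the span of $\partial h_2(z^*)-w^*$. For small $x$, the difference $h_2(z^*+x)-h_2(z^*)$ is the support function of $\partial h_2(z^*)$. So $b\in\partial h_2(z^*+x)$ if and only if $x$ is normal to $\partial h_2(z^*)$ at $b$. By nondegeneracy, the graph of $\partial h_2$ therefore coincides with $(z^*,w^*)+V\times V^\perp$ near $(z^*,w^*)$.

\subsection{Principal angles}
The space $\R^n$ is the orthogonal sum of $U\cap V$, $U^\perp\cap V^\perp$, $U\cap V^\perp$, $U^\perp\cap V$ and $J$ planes. The $j$th plane is spanned by unit vectors $\mathbf a_j\in U$ and $\mathbf b_j\in U^\perp$, and it meets $V$ in the line through $\cos\theta_j\,\mathbf a_j+\sin\theta_j\,\mathbf b_j$. Here
\[
0<\theta_1\le\dots\le\theta_J<\pi/2
\]
are the \emph{principal angles}. We assume $J\ge1$ and set $\theta_{J+1}=\pi/2$. The Friedrichs angle is $\theta=\theta_1$. An angle is \emph{simple} if it occurs once in this list.

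For every penalty, ADMM with relaxation $\rho\in(0,2)$ has the local rate
\[
\sqrt{1-\rho(2-\rho)\sin^2\theta}\ \ge\ \cos\theta ;
\]
see \cite[Lemma 5.4]{LFP}. This is the benchmark for what follows.

\section{The Projective Method of Multipliers near a solution}\label{sec:pmm}

We study the method of \cite{PM} with its relaxation factors equal to one. For $r=(r^1,r^2)\in\R^n\times\R^n$ let
\[
Q(r)=\lambda\norm{r^1}^2+\tau\norm{r^2}^2-\inpr{r^1}{r^2}.
\]

\begin{algorithm}[\textbf{PMM}]
Choose $(z_0,w_0)$ and $\lambda$. For $k=1,2,\dots$:
\begin{itemize}
\item[1.] Compute
\begin{align*}
v_k&\in\arg\min_v\ g(v)+\inpr{z_{k-1}+\lambda w_{k-1}}{Cv-d}+\tfrac\lambda2\norm{Cv-d}^2,\\
u_k&\in\arg\min_u\ f(u)+\inpr{z_{k-1}+\lambda(Cv_k-d)}{Mu}+\tfrac\lambda2\norm{Mu}^2 .
\end{align*}
\item[2.] Put $r_k=\big(d-Mu_k-Cv_k,\ \lambda(w_{k-1}-Mu_k)\big)$, and stop if $r_k=0$.
\item[3.] Put $\gamma_k=Q(r_k)/\norm{r_k}^2$ and $(z_k,w_k)=(z_{k-1},w_{k-1})-\gamma_kr_k$.
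\end{itemize}
\end{algorithm}

Up to sign, the components of $r_k$ are the primal and dual residuals of \cite{PM}. The \emph{rate} of a run is
\[
\rate=\limsup_{k\to\infty}\norm{r_k}^{1/k},
\]
with $\rate=0$ if the run stops. We use two facts from \cite[Section 3]{PM} and \cite[Proposition 3]{ES}. First,
\begin{equation}\label{eq:res}
\begin{gathered}
r_k=\big(\tau(z_{k-1}-y_k),\ x_k-y_k\big),\qquad -Mu_k\in\partial h_1(y_k),\qquad\text{where}\\
x_k=(I+\lambda\partial h_2)^{-1}(z_{k-1}+\lambda w_{k-1}),\qquad y_k=(I+\lambda\partial h_1)^{-1}(x_k-\lambda w_{k-1}).
\end{gathered}
\end{equation}
Second, the distance from $(z_k,w_k)$ to each point of $S_e$ is nonincreasing, and an infinite run converges to a point of $S_e$.

By \eqref{eq:res}, one solve of a $u$-subproblem with arbitrary data gives a compatible point $(y,Mu)$. If $(z_{k-1},w_{k-1})$ is compatible, then $r_k\in\HH$, so compatibility is preserved. On $\HH$ we have $Q(r)=\lambda\norm{r^1}^2+\tau\norm{r^2}^2$, and hence $\gamma_k\in[\tau,\lambda]$. In particular, for $\lambda=1$ a compatible run has $\gamma_k=1$ and $(z_k,w_k)=(y_k,Mu_k)$, which is exactly ADMM.

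Let $\NN=(U\cap V)\times(U^\perp\cap V^\perp)$, and let $\Pi_j\subset\HH$ be the plane with orthonormal basis $(\mathbf a_j,0)$, $(0,\mathbf b_j)$.

\begin{proposition}\label{prop:lin}
There are a ball around $(z^*,w^*)$ and a linear map $G$ such that, once a run enters the ball,
\begin{equation}\label{eq:mr}
r_k=G(z_{k-1}-z^*,w_{k-1}-w^*),\qquad r_{k+1}=(I-\gamma_kG)r_k .
\end{equation}
The map $G$ vanishes on $\NN$ and takes values in $\NN^\perp$. Moreover:
\begin{itemize}
\item[(a)] $\HH\cap\NN^\perp$ is the orthogonal sum of $(U\cap V^\perp)\times\{0\}$, where $G=\tau I$, of $\{0\}\times(U^\perp\cap V)$, where $G=\lambda I$, and of the planes $\Pi_j$, where
\[
G=\begin{pmatrix}\tau\sin^2\theta_j&-\sin\theta_j\cos\theta_j\\ \sin\theta_j\cos\theta_j&\lambda\sin^2\theta_j\end{pmatrix}
=\begin{pmatrix}\lambda&\cot\theta_j\\-\cot\theta_j&\tau\end{pmatrix}^{-1}.
\]
In particular $Q(r)=\inpr{G^{-1}r}{r}$ on $\HH\cap\NN^\perp$.
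\item[(b)] The eigenvalues of $G$ on $\Pi_j$ are the reciprocals of $\sigma\pm\sqrt{\sigma^2-\csc^2\theta_j}$. All its other eigenvalues on $\NN^\perp$ equal $\tau$ or $\lambda$. Thus its real eigenvalues on $\NN^\perp$ lie in $[\tau,\lambda]$.
\end{itemize}
\end{proposition}

\begin{proof}
Measure all variables from $(z^*,w^*)$. By continuity of the resolvents and Section \ref{sec:prelim}, in a small ball \eqref{eq:res} becomes
\[
G(z,w)=(\tau(z-y),\,x-y),\qquad x=P_V(z+\lambda w),\qquad y=P_U(x-\lambda w).
\]
The run cannot leave the ball, which gives \eqref{eq:mr}. We have $z-y\in U^\perp+V^\perp$ and $x-y\in U+V$, so $G$ takes values in $\NN^\perp$. Substitution gives $G\NN=\{0\}$ and (a). Finally, $P_{U^\perp}r^1=\tau P_{U^\perp}z$ and $P_Ur^2=\lambda P_Uw$ for $r=G(z,w)$. Hence the map induced by $G$ on $\R^{2n}/\HH$ has only the eigenvalues $\tau$ and $\lambda$, and (b) follows.
\end{proof}

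From now on $\lambda<\cot(\theta/2)$, that is, $\sigma\sin\theta<1$. Then the eigenvalues $\mu_1,\bar\mu_1$ of $G$ on the \emph{slow plane} $\Pi_1$ are not real. In a suitable norm on $\Pi_1$, the map $I-\gamma G$ multiplies all lengths by
\begin{equation}\label{eq:rho}
\varrho(\gamma)=|1-\gamma\mu_1|=\sqrt{1-\gamma(2\sigma-\gamma)\sin^2\theta}>0 .
\end{equation}
We write a vector of $\Pi_1$ as $s=(\lambda^{-1/2}\operatorname{Im}Z,\ \lambda^{1/2}\operatorname{Re}Z)$, with $Z=|Z|e^{i\psi}$. Then $Q(s)/\norm s^2=1/m(\psi)$.

\begin{lemma}\label{lem:rot}
The map $I-\gamma G$ multiplies $Z$ by
\begin{equation}\label{eq:Z}
e^{i\theta}\big[\cos\theta+\gamma\delta\sin\theta\sin2\psi-i\sin\theta\,(1-\gamma m(\psi))\big].
\end{equation}
Hence, if $r_k\in\Pi_1$, then $\gamma_k=1/m(\psi_k)$ and $\psi_{k+1}\equiv\psi_k+\theta\pmod\pi$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:lin}(a), $-G$ acts as $Z\mapsto ie^{i\theta}\sin\theta\,(\sigma Z+\delta\bar Z)$. Now use $\sigma+\delta e^{-2i\psi}=m(\psi)-i\delta\sin2\psi$. For $\gamma=1/m(\psi)$ the bracket in \eqref{eq:Z} is real, and it is nonzero by \eqref{eq:rho}.
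\end{proof}

So on the slow plane the numbers $1/\gamma_k$ run through Chebyshev points of $[\tau,\lambda]$. The next lemma gives the mean effect of these steps on each eigenvalue.

\begin{lemma}\label{lem:pot}
Let $\Lambda(\mu)=\frac1\pi\int_0^\pi\log|1-\mu/m(\psi)|\,d\psi$. For $\mu\in[\tau,\lambda]$ we have $e^{\Lambda(\mu)}=\frac{\lambda-1}{\lambda+1}$. For a nonreal eigenvalue $\mu$ of $G$ on $\Pi_j$ we have $e^{\Lambda(\mu)}=R(\lambda,\theta_j)$. The latter number decreases strictly with $\theta_j$ and exceeds $\frac{\lambda-1}{\lambda+1}$.
\end{lemma}

\begin{proof}
By Jensen's formula, the geometric mean of $|\zeta+\delta\cos2\psi|$ is $\frac12\max_\pm|\zeta\pm\sqrt{\zeta^2-\delta^2}|$. Since $\sigma^2-\delta^2=1$,
\[
e^{\Lambda(\mu)}=\max_\pm\big|\sigma-\mu\pm\sqrt{\mu^2-2\sigma\mu+1}\big|\,/\,(\sigma+1).
\]
For $\mu\in[\tau,\lambda]$ the numerator is $\delta$, which gives the first claim.

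Next let $t=\theta_j$, $\omega=\sqrt{1-\sigma^2\sin^2t}$ and $\mu=(\sigma\sin t+i\omega)\sin t$. The characteristic equation $\mu^2=(2\sigma\mu-1)\sin^2t$ shows that the square root is $\pm i\mu\cot t$. Moreover
\[
\sigma-\mu\pm i\mu\cot t=(\sigma\cos t\mp\omega)e^{\pm it},
\]
so the numerator is $\sigma\cos t+\omega$. It decreases to $\delta$ as $\sigma\sin t$ increases to $1$.
\end{proof}

\begin{theorem}\label{th:exact}
Let $(z^*,w^*)$ be nondegenerate. Suppose that $\theta$ is simple, $\theta/\pi$ is irrational and $1<\lambda<\cot(\theta/2)$. Then there is an open subset of $\R^{2n}$, containing compatible points arbitrarily close to $(z^*,w^*)$, such that every run started in it satisfies
\[
\lim_{k\to\infty}\norm{r_k}^{1/k}=R(\lambda,\theta),\qquad 1/\gamma_k=m(\psi_\infty+k\theta)+o(1)
\]
for some $\psi_\infty\in\R$.
\end{theorem}

\begin{proof}
The eigenvalues $\mu_1,\bar\mu_1$ are simple, so $\NN^\perp=\Pi_1\oplus\mathcal C$ with $\mathcal C$ invariant under $G$. Write $r=s+\norm s\zeta$, with $0\ne s\in\Pi_1$ and $\zeta\in\mathcal C$. If $\zeta=0$, Lemma \ref{lem:rot} shows that $N$ iterations apply the operator
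\[
T_N(\psi)=\prod_{l=0}^{N-1}\big(I-G/m(\psi+l\theta)\big).
\]
Averages of a continuous function along an irrational rotation converge uniformly. Therefore $(\norm{T_N(\psi)s}/\norm s)^{1/N}\to R(\lambda,\theta)$, uniformly in $\psi$.

For each $\varepsilon>0$, Cauchy's formula on small circles around the eigenvalues $\mu$ of $G|_{\mathcal C}$ gives a constant $K_\varepsilon$, independent of $N$ and $\psi$, such that
\[
\norm{T_N(\psi)|_{\mathcal C}}\le K_\varepsilon\max_\mu\prod_{l=0}^{N-1}\big(|1-\mu/m(\psi+l\theta)|+\varepsilon\big).
\]
Let $N\to\infty$ and then $\varepsilon\to0$. By Proposition \ref{prop:lin}(b) and Lemma \ref{lem:pot},
\[
\limsup_{N\to\infty}\ \sup_\psi\norm{T_N(\psi)|_{\mathcal C}}^{1/N}\le\max_\mu e^{\Lambda(\mu)}<R(\lambda,\theta).
\]
Fix $N$ such that $\norm{T_N(\psi)|_{\mathcal C}}\le\frac14\norm{T_N(\psi)s}/\norm s$ for all $\psi$. The first $N$ steps depend continuously on $(\psi,\zeta)$. So there is $\varepsilon_0>0$ such that $N$ iterations reduce $\norm\zeta$ by at least half whenever $\norm\zeta<\varepsilon_0$.

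Take the starting points in the open ball of Proposition \ref{prop:lin} whose first residual has $s\neq0$ and $\norm\zeta<\varepsilon_0$. This set is open, and it contains all other points of $(z^*,w^*)+\Pi_1$ near $(z^*,w^*)$. For a run started there, $\zeta_k\to0$ geometrically. Then $\gamma_k-1/m(\psi_k)$ tends to zero geometrically, and by \eqref{eq:Z} so does $\psi_{k+1}-\psi_k-\theta$ modulo $\pi$. This proves the formula for $\gamma_k$. Finally, $\norm{r_k}$ is comparable to $\prod_{l<k}\varrho(\gamma_l)$, whose $k$th root tends to $e^{\Lambda(\mu_1)}$.
\end{proof}

The limiting rate $\cos\theta/(1+\sin\theta)$ cannot be improved by any polynomial acceleration of ADMM whose coefficients depend only on $\theta$. Indeed, the eigenvalues of the ADMM iteration can be any numbers $(1+\zeta)/2$ with $\zeta$ on the arc $\{e^{it}:2\theta\le|t|\le\pi\}$. The function
\[
\zeta\mapsto\big(\zeta+1+\sqrt{\zeta^2-2\zeta\cos2\theta+1}\big)/(2\cos\theta)
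\]
maps the exterior of this arc conformally onto the exterior of the unit disc, and it sends $1$ to $(1+\sin\theta)/\cos\theta$. By the maximum principle, a polynomial of degree $k$ that equals $1$ at $\zeta=1$ has modulus at least $(\cos\theta/(1+\sin\theta))^k$ somewhere on the arc.

\section{Global rate results}\label{sec:global}

The open set of Theorem \ref{th:exact} may be small. Outside it, long steps can excite the real modes, which then force short steps. We now show that a polynomial gain survives.

Consider a compatible run with a nondegenerate limit $(z^*,w^*)$, and discard the iterations before \eqref{eq:mr} holds. Let $s_k$ be the component of $r_k$ in $\Pi_1$. By \eqref{eq:rho}, either all the $s_k$ vanish or none does. In the second case we call the run \emph{generic}. Up to and including Theorem \ref{th:global}, we assume that the run is generic, that $\theta$ is simple, and that
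\begin{equation}\label{eq:range}
K_0\le\lambda\le1/(K_0\theta)
\end{equation}
for a sufficiently large absolute constant $K_0$. A superscript $+$ on a variable denotes its value at the next iteration.

Write $s=\norm s(\sin\phi,\cos\phi)$, so that $\tan\psi=\lambda\tan\phi$, and put
\[
q=Q(s)/\norm s^2=\lambda\sin^2\phi+\tau\cos^2\phi=1/m(\psi).
\]
On $\Pi_1$ we have $G=\theta\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)+O(\lambda\theta^2)$. Since $\gamma\le\lambda$, it follows that
\begin{equation}\label{eq:slow}
\tfrac12\gamma\theta\le\phi^+-\phi\le2\gamma\theta,\qquad\chi:=\norm s/\norm{s^+}=1+O(\gamma\lambda\theta^2).
\end{equation}

Call an eigenvector of $G$ in $\HH\cap\NN^\perp$ \emph{stiff} if its eigenvalue is $1/\nu$ with $\nu\in[\tau,\sigma)$. Each plane $\Pi_j$ contains at most one stiff direction. So the span of the stiff vectors has an orthonormal basis of eigenvectors, say with eigenvalues $1/\nu_j$. Let $\xi_j$ be the coordinates, in this basis, of the corresponding spectral component of $r/\norm s$.

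\begin{lemma}\label{lem:bounded}
The sequence $r_k/\norm{s_k}$ is bounded. Its limit points have only slow and stiff components, and they satisfy
\begin{equation}\label{eq:system}
\norm\xi\le5\lambda^2,\qquad\gamma=\frac{q+\sum_j\nu_j\xi_j^2}{1+\sum_j\xi_j^2},\qquad\xi_j^+=\chi\,(1-\gamma/\nu_j)\,\xi_j .
\end{equation}
\end{lemma}

\begin{proof}
Each remaining eigenvalue $\mu$ has $\operatorname{Re}(1/\mu)\ge\sigma$ and $|\mu|>\sin\theta$. For all $\gamma\in[\tau,\lambda]$ we get
\[
|1-\gamma\mu|^2=1-\gamma|\mu|^2\big(2\operatorname{Re}(1/\mu)-\gamma\big)<\varrho(\gamma)^2 .
\]
In the norm given by a suitably scaled Schur basis, $I-\gamma G$ thus has norm less than $\varrho(\gamma)$ on the spectral subspace of these eigenvalues. So the component of $r_k$ in that subspace is $o(\norm{s_k})$.

Let $\hat r=r-s$ and $e=G^{-1}\hat r$. Then $e^+=e-\gamma\hat r$ and $\gamma\norm{\hat r}^2\le Q(r)=Q(\hat r)+Q(s)$. Hence
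\[
\norm{e^+}^2\le\norm e^2-\gamma Q(\hat r)+\gamma\lambda\norm s^2 .
\]
By the first paragraph, $\norm e^2\le4\sigma Q(\hat r)+o(\norm s^2)$. Using \eqref{eq:range} and \eqref{eq:slow}, we see that $W=\norm e^2/\norm s^2$ eventually satisfies
\[
W^+\le\chi^2\Big[\Big(1-\frac\gamma{4\sigma}\Big)W+2\gamma\lambda\Big]\le\Big(1-\frac\gamma{8\sigma}\Big)W+3\gamma\lambda .
\]
Therefore $\limsup W_k\le24\lambda^2$, which gives the bounds. The two identities follow from Proposition \ref{prop:lin}(a).
\end{proof}

The limit points form a compact set $\Omega$, on which the normalized iteration is a continuous map. By \eqref{eq:rho} and Lemma \ref{lem:bounded},
\[
\log\rate=\limsup_{k\to\infty}\frac1k\sum_{l\le k}\log\varrho(\gamma_l).
\]
Limits of empirical measures are invariant, and invariant measures are mixtures of ergodic ones \cite[Chapter 6]{Walters}. It is therefore enough to bound $\E\log\varrho(\gamma)$, where $\E$ is the expectation under an arbitrary ergodic invariant probability measure on $\Omega$. We fix such a measure.

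Each set $\{\xi_j=0\}$ is forward invariant, so it has probability $0$ or $1$. Let $\Sigma$ be the set of those $\nu_j$ for which $\xi_j\ne0$ almost surely. Then
\begin{equation}\label{eq:persist}
\E\log|1-\gamma/\nu|\ge-\E\log\chi\ge-K\lambda\theta^2\,\E\gamma\qquad(\nu\in\Sigma).
\end{equation}
Otherwise Birkhoff's theorem would give $\xi_j\to0$ almost surely, contrary to recurrence.

We follow a typical orbit of this measure and omit the coordinates that vanish on it. A \emph{half-turn} is a maximal string of iterations with the same value of $\lfloor\phi/\pi\rfloor$. It consists of an \emph{ascent}, where $\phi\bmod\pi<\pi/2$ and $q$ increases, followed by a \emph{descent}, where $q$ decreases. We ignore the first two half-turns. By \eqref{eq:slow}, in each half-turn
\begin{equation}\label{eq:turn}
c/\theta\le\sum\gamma\le K/\theta ,
\end{equation}
and every product of consecutive factors $\chi$ is at most $2$. Also, $\gamma\le\sigma$ when $\phi\bmod\pi\le\pi/4$, and these steps sum to at least $c/\theta$. So \eqref{eq:rho} gives
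\begin{equation}\label{eq:goal}
\E\log\varrho(\gamma)\le-c\lambda\theta^2\,\E\gamma .
\end{equation}
The trivial bound $\E\gamma\ge\tau$ gives a rate of the same order as that of ADMM. Our task is to improve on it.

Put $B(t)=1/(\theta\sqrt{\lambda t})$. In the next four lemmas we assume that
\begin{equation}\label{eq:B}
B(\nu)\ge K_1\log(1/\theta)\qquad(\nu\in\Sigma),
\end{equation}
with a sufficiently large absolute constant $K_1$. We first show that every descent damps the stiff modes, and that they cannot recover during the next ascent.

\begin{lemma}\label{lem:turn}
There is an absolute constant $c_1>0$ such that the following hold in each half-turn.
\begin{itemize}
\item[(a)] At every iteration, $\sum_{\nu_j\ge q}\xi_j^2\le\theta^{10}$, and hence $\gamma\le2q$.
\item[(b)] The ascent has at most $2/\theta$ iterations, and $\sum_je^{c_1B(\nu_j)}\xi_j^2\le1$ at the first iteration of the descent.
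\end{itemize}
\end{lemma}

\begin{proof}
If $\Sigma$ is empty, this follows from Lemma \ref{lem:rot}. Otherwise put $t_l=(5/6)^l\max\Sigma$.

\emph{The descent.} For $l\ge0$ with $t_l\ge\tau$, let \emph{band} $l$ consist of the modes with $t_{l+1}<\nu_j\le t_l$. Let \emph{stage} $l$ consist of the descending iterations with $t_{l-1}<q\le t_{l-2}$. The descent begins before stage $0$, because $t_{-2}\le1.44\sigma<0.8\lambda$.

We claim that after stage $l$, up to and including the first iteration of the next half-turn,
\begin{equation}\label{eq:band}
\sum_{\text{band }l}\xi_j^2\le100\lambda^4e^{-3c_1B(t_l)} .
\end{equation}
The numbers $B(t_l)$ grow geometrically, and $B(\nu_j)\le1.1B(t_l)$ in band $l$. So, by \eqref{eq:B}, on any union of bands that satisfy \eqref{eq:band} we have
\begin{equation}\label{eq:weighted}
\sum e^{2c_1B(\nu_j)}\xi_j^2\le1,\qquad\sum\xi_j^2\le\theta^{10}.
\end{equation}

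Assume the claim for the bands before $l$. Then (a) holds in the descent until the end of stage $l$, since the modes with $\nu_j\ge q$ belong to bands whose stages are over. The function $\sqrt q$ is $\sqrt\lambda$-Lipschitz in $\phi$. Thus, over the arc covered by one such iteration, it varies by at most
\begin{equation}\label{eq:lip}
2\sqrt\lambda\,\gamma\theta\le4\lambda\theta\sqrt q .
\end{equation}
Since $\lambda\theta$ is small and $t_{l-1}\ge1.2\tau$, stage $l$ is not skipped, and $\sqrt q$ drops by at least $c\sqrt{t_l}$ during it. Its steps therefore sum to at least $ct_lB(t_l)$.

From stage $l$ to the end of the descent, \eqref{eq:system} and \eqref{eq:weighted} give $\gamma\le t_{l-2}+\lambda\theta^{10}\le1.8\,t_{l+1}$. In band $l$ this implies $|1-\gamma/\nu_j|\le1-\gamma/(9\nu_j)$. Multiplying these inequalities and using $\norm\xi\le5\lambda^2$, we obtain \eqref{eq:band} with an absolute $c_1$. This proves the claim, and also (a) throughout the descent.

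\emph{The ascent.} Number its iterations from $0$. At iteration $0$, \eqref{eq:weighted} holds for the sum over all modes. By \eqref{eq:lip}, the preceding iteration had $q\le1.5\tau$ and $\gamma\le3\tau$. So $0\le\psi_0\le7\theta$ modulo $\pi$.

Suppose that iterations $0,\dots,k-1$ are ascending and have $\norm\xi^2\le\theta^{10}$. At these iterations $|\gamma-q|\le\theta^9$, so \eqref{eq:Z} gives $|\psi^+-\psi-\theta|\le2\theta^9$. Hence $k\le2/\theta$. As $1/m$ is $\lambda^3$-Lipschitz, we also have $|\gamma_l-1/m(\psi_0+l\theta)|\le5\theta^5$ for $l<k$.

Fix $\nu\in\Sigma$, and put $p(\psi)=|1-1/(\nu m(\psi))|$ and $\ell=\log(p+\theta^2)$. Both $\sup|\ell|$ and the total variation of $\ell$ on $[0,\pi]$ are $O(\log(1/\theta))$. Therefore
\[
\sum_{l<k}\log|1-\gamma_l/\nu|\le\sum_{l<k}\ell(\psi_0+l\theta)\le\frac1\theta\max_{0\le t\le\pi/2}\int_0^t\ell\,d\psi+K\log\frac1\theta .
\]
On $[0,\pi/2]$ the function $\log p$ is first negative and then positive, and its integral is negative by Lemma \ref{lem:pot}. So $\int_0^t\log p\le0$ for all $t\le\pi/2$. If $m(\psi_*)=1/\nu$, then $p\ge\frac12|\sin(\psi-\psi_*)\sin(\psi+\psi_*)|$, and hence
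\[
0\le\ell-\log p\le\sum_\pm\log\Big(1+\frac{2\theta}{|\sin(\psi\pm\psi_*)|}\Big).
\]
The right side has integral $O(\theta\log(1/\theta))$. Thus, between iterations $0$ and $k$, each $\xi_j^2$ grows by a factor at most $\theta^{-K}\le e^{c_1B(\nu_j)}$. At iteration $k$ we get $\sum_je^{c_1B(\nu_j)}\xi_j^2\le1$, and in particular $\norm\xi^2\le\theta^{10}$. Induction on $k$ completes the proof.
\end{proof}

We record some consequences. The set $\{\phi\in[0,\pi]:q\le t\}$ lies in two arcs of length $O(\sqrt{t/\lambda})$. By \eqref{eq:slow} and Lemma \ref{lem:turn}(a), in each half-turn
\begin{equation}\label{eq:count}
\sum_{q\le t}\gamma\le KtB(t)\qquad(t\ge\tau).
\end{equation}
Call an iteration \emph{free} if $\gamma\ge q/2$. By \eqref{eq:count}, a half-turn has at most $KB(t)$ free iterations with $t\le q<2t$. Summing over dyadic ranges, we get for $t\ge\nu\ge\tau$
\begin{equation}\label{eq:free}
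\#\{\text{free},\ q\ge t\}\le KB(t),\qquad\sum_{\text{free},\ q\ge t}\log^+|1-\gamma/\nu|\le KB(t)\log\frac{4t}\nu .
\end{equation}
Note also that $\log^+|1-\gamma/\nu|=0$ when $q\le\nu$.

The next lemma shows that a wide gap in $\Sigma$ makes the mean step long.

\begin{lemma}\label{lem:gap}
Let $\tau\le A_1<A_2\le\infty$ and $\Sigma\cap(A_1,A_2)=\emptyset$. Suppose that $\log\lambda\le c_2A_2/\sqrt{\lambda A_1}$, where $c_2$ is a sufficiently small absolute constant. Then $\E\gamma\ge c/\sqrt{\lambda A_1}$.
\end{lemma}

\begin{proof}
Let $L$ be a large absolute constant, and consider the part of a descent where $q\ge LA_1$. We claim that $\sum_{\nu_j\le A_1}\xi_j^2\le1$ throughout this part.

As long as this holds, \eqref{eq:system} gives $\gamma\ge\frac12\min\{q,A_2\}$. So each iteration is free or has $\gamma\ge A_2/2$. By \eqref{eq:turn}, the number of iterations of the second kind is at most $K/(\theta A_2)\le Kc_2B(A_1)/\log\lambda$. Each of them has $|1-\gamma/\nu_j|\le\lambda^2$. Let $\nu_j\le A_1$ and $x=LA_1/\nu_j\ge L$. By \eqref{eq:free}, $\log|\xi_j|$ has increased since the start of the descent by at most
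\[
KB(\nu_j)\big(x^{-1/2}\log4x+c_2\big)+\log2\le\tfrac12c_1B(\nu_j),
\]
provided $L$ is large and $c_2$ is small. The claim now follows by induction from Lemma \ref{lem:turn}(b).

This part of the descent thus has at most $KB(A_1)\le K/\theta$ iterations. The ascent has at most $2/\theta$. By \eqref{eq:count} and $\gamma\ge\tau$, at most $K\sqrt{\lambda A_1}/\theta$ iterations have $q<LA_1$. Comparing the total with \eqref{eq:turn} gives the result.
\end{proof}

When there is no gap, we need to know what the stiff modes do while they are large. We show that the step then stays close to the stability limit $2\nu$ of one of them. The proof adapts the classical monotonicity argument for steepest descent, which goes back to Akaike \cite{Akaike}, to the presence of the slow plane. Let $\Gamma=\operatorname{diag}(1/\nu_j)$.

\begin{lemma}\label{lem:lock}
We have $\E\norm{(\gamma\Gamma-2I)\xi}\le\lambda^K\theta^c$.
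\end{lemma}

\begin{proof}
\emph{The iteration with the slow plane frozen.} Fix $q\in[\tau,\lambda]$. For a vector $\eta$ supported on $\{j:\nu_j<q\}$, define
\[
\alpha=\norm\eta^2,\qquad p=\frac{q^{-1}+\inpr{\Gamma\eta}\eta}{1+\alpha},\qquad\beta=1-\frac1{pq}\in[0,1),\qquad\eta'=(\Gamma/p-I)\eta .
\]
A prime on any quantity denotes its value at $\eta'$. Let
\[
\Psi(\alpha,t)=\frac{\alpha+t^2}{(1-t)^2},\qquad\omega=\Psi(\alpha',\beta)=p^2q^2(\alpha'+\beta^2),
\]
and let $D$ be the least $t\in[0,1)$ with $\Psi(\alpha,t)\ge\omega$. We shall see that $D$ is a Lyapunov function. Its definition gives
\begin{equation}\label{eq:alpha}
\alpha'-\alpha\le D^2-\beta^2+\Big[\frac{(1-\beta)^2}{(1-D)^2}-1\Big](\alpha+D^2),
\end{equation}
with equality if $D>0$. The bracket has the sign of $D-\beta$.

We have $\inpr\eta{\eta'}=\beta$. Since $\Gamma$ is symmetric,
\[
p'\big(\inpr{\eta''}\eta+\beta'\beta\big)=\inpr{\eta'}{(\Gamma-p'I)\eta}+\beta(p'-q^{-1})=p(\alpha'+\beta^2).
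\]
The Cauchy--Schwarz inequality now gives $\omega'(\alpha+\beta^2)\ge\omega(\alpha'+\beta^2)$. If $D>0$, then $\eta\neq0$ and $\omega=\Psi(\alpha,D)$, so
\begin{equation}\label{eq:D}
\Psi(\alpha',D')-\Psi(\alpha',D)\ge\omega'-\Psi(\alpha',D)\ge\frac{(\alpha'-\alpha)(D^2-\beta^2)}{(1-D)^2(\alpha+\beta^2)}\ge\frac{(D^2-\beta^2)^2}{\alpha+\beta^2}.
\end{equation}
The last inequality uses the equality in \eqref{eq:alpha}.

Suppose that $\norm\eta\le\lambda^K$. Then all these quantities are bounded by powers of $\lambda$, and so is $1/(1-D)\le1+\sqrt\omega$. From \eqref{eq:D} and \eqref{eq:alpha} we obtain
\begin{equation}\label{eq:lyap}
D'-D\ge\lambda^{-K}(D-\beta)_+^4,\qquad\alpha-\alpha'\ge(\beta-D)_+^2-\lambda^K(D-\beta)_+ .
\end{equation}
The first inequality is trivial if $D=0$. The functions $\alpha$, $\beta$, $p$ and $D^2$ are defined without the restriction on the support of $\eta$. They are even in $\eta$ and $\lambda^K$-Lipschitz in $(q,\eta)$. For $D^2$ this follows from $\partial\Psi/\partial(t^2)\ge1$.

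\emph{The true iteration.} On $\Omega$ put $\eta_j=\xi_j\sqrt{\nu_j/q}$ if $\nu_j<q$, and $\eta_j=0$ otherwise. By \eqref{eq:slow}, \eqref{eq:system} and Lemma \ref{lem:turn}(a), almost surely
\[
|\gamma-1/p|+|q^+-q|+\norm{\eta^++\eta'}\le\lambda^K\theta .
\]
So \eqref{eq:lyap} holds with $D^+$ and $\alpha^+$ in place of $D'$ and $\alpha'$, up to errors $\lambda^K\theta^{1/2}$.

Call a random variable $X$ \emph{negligible} if $|X|\le\lambda^K$ and $\E|X|\le\lambda^K\theta^c$. Fixed positive powers of $|X|$ are then negligible too. Invariance gives $\E(D^+-D)=0$. So the first inequality in \eqref{eq:lyap} shows that $(D-\beta)_+$ and $D^+-D$ are negligible. Since $\E(\alpha^+-\alpha)=0$, the second shows in turn that $(\beta-D)_+$ and $\alpha^+-\alpha$ are negligible. Consequently $\beta^+-\beta$, $p'-p$ and $\alpha''-2\alpha'+\alpha$ are negligible. When $p'$ is replaced by $p$, the last expression becomes
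\[
\norm{\big((\Gamma/p-I)^2-I\big)\eta}^2=\norm{(\Gamma/p)(\Gamma/p-2I)\eta}^2 .
\]
As $\Gamma/p\succeq\tau^2I$, it follows that $\norm{(\gamma\Gamma-2I)\xi}$ is negligible.
\end{proof}

Define $\Phi(t)=\E[\gamma\,\mathbf 1_{\{\gamma\le t\}}]/\E\gamma$. Up to a constant factor, this is the share of the rotation of $\phi$ that is made with steps at most $t$. Short steps damp a mode in $\Sigma$, so by \eqref{eq:persist} they must be offset by longer ones. Lemma \ref{lem:lock} allows us to iterate this observation.

\begin{lemma}\label{lem:chain}
There is an absolute constant $\kappa\in(0,1/3]$ such that, if $\lambda\le\theta^{-\kappa}$, then $\Phi(\nu)\le K(\nu/\lambda)^{1/22}$ for every $\nu\in\Sigma$.
\end{lemma}

\begin{proof}
Choose $\kappa$ so that the bound in Lemma \ref{lem:lock} is at most $\lambda^{-20}$. Outside an exceptional event of probability at most $\lambda^{-10}$, we have $\norm{(\gamma\Gamma-2I)\xi}\le\lambda^{-10}$. An iteration that is not free has $\norm\xi>1$. If it is not exceptional either, then $|\gamma/\nu'-2|\le\lambda^{-10}$ for some $\nu'\in\Sigma$. We say that it is \emph{locked} to the least such $\nu'$, and we put
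\[
F(\nu')=\E[\gamma\,\mathbf 1_{\{\text{locked to }\nu'\}}]/\E\gamma .
\]

Let $\nu\in\Sigma$. Since $\log|1-x|\le-x$ on $(0,1]$, inequality \eqref{eq:persist} gives
\[
\Phi(\nu)\le\frac\nu{\E\gamma}\,\E\log^+|1-\gamma/\nu|+K\lambda^2\theta^2 .
\]
The exceptional iterations and those locked to some $\nu'\le\nu$ contribute $O(\lambda^{-7})$ to the right side. The free ones contribute $O(\sqrt{\nu/\lambda})$, by \eqref{eq:turn} and \eqref{eq:free} with $t=\nu$. For those locked to $\nu'>\nu$, we use $\nu\log^+|1-\gamma/\nu|\le\gamma\sqrt{\nu/\nu'}$. As $\sqrt{\nu/\lambda}\ge1/\lambda$, we arrive at
\begin{equation}\label{eq:balance}
\Phi(\nu)\le K_2\sqrt{\nu/\lambda}+\sum_{\nu'>\nu}F(\nu')\sqrt{\nu/\nu'},
\end{equation}
with $K_2$ absolute.

We claim that if $\Phi(\nu)\ge2K_2\sqrt{\nu/\lambda}$, then some $\nu'\in\Sigma$ with $\nu'>\nu$ satisfies
\begin{equation}\label{eq:link}
\Phi(3\nu')\ge(3\nu'/\nu)^{1/10}\,\Phi(\nu).
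\end{equation}
Suppose not. An iteration locked to a point of $(\nu,\nu']$ has $\nu<\gamma\le3\nu'$. Therefore $\sum_{\nu<\nu'\le x\nu}F(\nu')\le((3x)^{1/10}-1)\Phi(\nu)$ for all $x\ge1$. The sum in \eqref{eq:balance} is then at most
\[
\Phi(\nu)\int_1^\infty\frac{(3x)^{1/10}-1}{2x^{3/2}}\,dx=\big(\tfrac54\,3^{1/10}-1\big)\Phi(\nu)<0.4\,\Phi(\nu).
\]
This contradicts \eqref{eq:balance} and proves the claim.

Let $\varepsilon=\Phi(\nu)$, which we may assume to be positive. Applying the claim repeatedly, we get points $\nu=\nu^{(0)}<\dots<\nu^{(N)}$ of $\Sigma$. Consecutive ones satisfy \eqref{eq:link}, and $\varepsilon\le\Phi(\nu^{(N)})<2K_2\sqrt{\nu^{(N)}/\lambda}$. If $N=0$ we are done. Otherwise the intervals $[\nu^{(l)},3\nu^{(l+1)}]$ cover $[\nu,\nu^{(N)}]$, and a minimal subcover covers no point more than twice. Sum the logarithms of \eqref{eq:link} over this subcover. Since $\Phi$ is nondecreasing and at most $1$,
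\[
\tfrac1{10}\log(\nu^{(N)}/\nu)\le2\log(1/\varepsilon).
\]
Hence $\varepsilon\le2K_2\,\varepsilon^{-10}\sqrt{\nu/\lambda}$, which is the assertion.
\end{proof}

We can now bound the rate of a generic run.

\begin{theorem}\label{th:global}
There are absolute constants $\kappa,c,K_0,K>0$ with the following property. Consider a generic compatible run with a nondegenerate limit. Suppose that $\theta$ is simple and that $K_0\le\lambda\le1/(K_0\theta)$.
\begin{itemize}
\item[(a)] If $\lambda\le\theta^{-\kappa}$, then $\rate\le\exp(-c\lambda^{1/25}\theta^2)$.
\item[(b)] Let $\Theta$ be the least of $\theta_2,\dots,\theta_{J+1}$ with $\sigma\sin\Theta>1$. If $\Theta\ge K\theta\log(1/\theta)$, then $\rate\le\exp(-c\lambda\Theta\theta^2)$.
\end{itemize}
In particular, if $\theta_2\ge K\theta\log(1/\theta)$ and $\lambda=1/(K_0\theta)$, then $\rate\le\exp(-c\,\theta\theta_2/K_0)$.
\end{theorem}

\begin{proof}
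By \eqref{eq:goal}, it suffices to bound $\E\gamma$ from below.

(a) Condition \eqref{eq:B} holds because $B(\nu)\ge1/(\lambda\theta)\ge\theta^{-2/3}$. Put $A_1=\lambda^{-9/10}$ and $A_2=\lambda^{1/10}$. If $\Sigma$ does not meet $(A_1,A_2)$, Lemma \ref{lem:gap} gives $\E\gamma\ge c\lambda^{-1/20}$. If it does, Lemma \ref{lem:chain} gives $\Phi(A_1)\le K(A_2/\lambda)^{1/22}\le K\lambda^{-1/25}$. Since $\gamma\ge1/\lambda$, we then have
\[
1=\E\mathbf 1_{\{\gamma\le A_1\}}+\E\mathbf 1_{\{\gamma>A_1\}}\le\big(\lambda\Phi(A_1)+1/A_1\big)\,\E\gamma\le K\lambda^{24/25}\,\E\gamma .
\]
In both cases $\lambda\,\E\gamma\ge c\lambda^{1/25}$.

(b) The reciprocals of the two eigenvalues on $\Pi_j$ have product $\csc^2\theta_j$. So every stiff mode has $\nu\le A_1:=1/(\sigma\sin^2\Theta)$, and $\lambda A_1\le K/\Theta^2$. Thus $B(\nu)\ge c\Theta/\theta$, and \eqref{eq:B} holds. Lemma \ref{lem:gap} with $A_2=\infty$ gives $\E\gamma\ge c\Theta$.
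\end{proof}

Finally, we remove the assumption that the run is generic.

\begin{theorem}\label{th:every}
There are absolute constants $\kappa,\bar\theta>0$ with the following property. Let $(z^*,w^*)$ be nondegenerate. Suppose that $\theta\le\bar\theta$ and that the principal angles below $\sqrt\theta$ are simple. Take $\lambda=\theta^{-\kappa/2}$. Then every compatible run that converges to $(z^*,w^*)$ has
\[
\rate\le\exp\big(-\theta^{2-\kappa/100}\big).
\]
\end{theorem}

\begin{proof}
Delete from the sum in Proposition \ref{prop:lin}(a) the planes on which $r_k$ eventually vanishes. Let $\theta'\ge\theta$ be the least angle of the remaining planes, or $\pi/2$ if there are none. The proof of Theorem \ref{th:global} uses only the block form of $G$, so it applies to the smaller sum.

If $\theta'<\sqrt\theta$, then $\theta'$ is simple, $\lambda\le(\theta')^{-\kappa}$, and \eqref{eq:range} holds for $\theta'$. Theorem \ref{th:global}(a) gives $\rate\le\exp(-c\,\theta^{2-\kappa/50})$.

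Otherwise $\norm{G^{-1}}\le\lambda+\cot\theta'\le2\theta^{-1/2}$ on the smaller sum. Then $e=G^{-1}r$ satisfies
\[
\norm{e^+}^2=\norm e^2-\gamma^2\norm r^2\le(1-\tau^2\theta/4)\norm e^2,
\]
so $\rate\le\exp(-\theta^{1+\kappa}/8)$. Both bounds imply the theorem when $\bar\theta$ is small.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Linear programming}
Consider the minimization of a linear function subject to $Au=b$ and $u\ge0$. Let $f$ be the objective restricted to $\{Au=b\}$, let $g$ be the indicator of the nonnegative orthant, and take $M=I$, $C=-I$, $d=0$. A point of $S_e$ consists of an optimal dual slack $-z^*$ and a primal solution $w^*$. Nondegeneracy is strict complementarity. The $\theta_j$ are the angles between $\ker A$ and the coordinate subspace given by the support of $w^*$.

If the primal solution and the dual slack are unique, they are strictly complementary and every infinite run converges to them. Under its hypotheses on the angles, Theorem \ref{th:every} then covers all compatible starting points, at any distance from the solution. Each further digit of accuracy costs asymptotically $O(\theta^{-2+\kappa/100})$ iterations, against order $\theta^{-2}$ for ADMM.

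For a numerical value of \eqref{eq:R}, take $\theta=0.01$. ADMM needs about $46{,}000$ iterations per digit, for every penalty. On the open set of Theorem \ref{th:exact}, the PMM needs about $860$ for $\lambda=100$, and this number tends to about $230$ as $\lambda\uparrow\cot(\theta/2)\approx200$.

\subsection{Compressed sensing}
Basis pursuit has the same form, with $f$ the indicator of $\{Au=b\}$ and $g=\norm\cdot_1$. Nondegeneracy means that $|z_i^*|<1$ off the support of $w^*$, and $\theta$ is the angle that governs the Douglas--Rachford method in \cite{DZ}. The results also cover the MRI model of \cite[Section 5.2]{PM} when the Fourier data are imposed exactly. There $f$ is the indicator of the data constraint, $M$ is the discrete gradient and $g=\norm\cdot_1$.

\subsection{Limits of the results}
The simplicity of $\theta$ cannot be dropped from the global theorems.

\begin{proposition}
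Suppose that $\theta_1=\theta_2$, $U^\perp\cap V\ne\{0\}$ and $2\le\lambda<\cot(\theta/2)$. Then there is a compatible run with $\rate^2\ge1-4\sin^2\theta$.
\end{proposition}

\begin{proof}
Identify $\Pi_1\oplus\Pi_2$ with the complexification of $\Pi_1$, and take an eigenvector $s$ for $\mu_1$. Then $Q(s)=\sigma\norm s^2$, and $I-\gamma G$ multiplies $s$ by a complex scalar of modulus $\varrho(\gamma)$. The number
\[
\gamma_*=2(\lambda-\sigma\sin^2\theta)/(\lambda^2-\sin^2\theta)\in(\tau,2\tau]\subset(\tau,\sigma)
\]
satisfies $|1-\gamma_*\lambda|=\varrho(\gamma_*)$. Add to $s$ a vector of $\{0\}\times(U^\perp\cap V)$, of such length that the step equals $\gamma_*$, and take a small multiple of the sum as the first residual. Both components shrink by the same factor, so the step remains $\gamma_*$. Hence $\rate^2=\varrho(\gamma_*)^2\ge1-4\sigma\tau\sin^2\theta$, and $\sigma\tau\le1$.
\end{proof}

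All our rates are asymptotic and assume exact arithmetic. The stiff components become exponentially small before the long steps amplify them, so rounding errors may matter, as they do for Richardson's iteration with Chebyshev parameters. The constants and exponents of Section \ref{sec:global} were not optimized. We have not proved that a rate $1-c\theta$ holds for all generic runs when $\theta_2$ is small, and the best exponent in Theorem \ref{th:every} remains open.

\end{document}
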